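# Is There a Complete Problem for Private Convex Learning in Fixed Dimension?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In one dimension, private convex optimization reduces to the median. Smith, Thakurta and Upadhyay showed that each user can trade her convex Lipschitz loss for a single random number without changing the population risk. Their nearly optimal noninteractive protocol on the line rests on this reduction.**

**We determine how far it extends to a fixed dimension $p\ge2$. In the reductions we study, each user replaces her loss by a random convex Lipschitz surrogate, and the server post-processes a uniform approximation of the surrogate risk. If the dimension is kept, and the accuracy $\alpha$ is kept up to logarithmic factors, then a surrogate takes $\widetilde\Omega(\alpha^{-p/2})$ bits to describe. This is essentially the cost of writing down the original loss.**

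**For smooth losses we find the tradeoff between the surrogate's length, accuracy and dimension, up to logarithmic factors. For $p=1,2,3$, the least dimension in which short surrogates can preserve accuracy is $1,3,9$. For $p\geq4$ no fixed dimension suffices.**

***Keywords*—Local differential privacy, convex optimization, reductions, metric entropy.**

## I. Introduction

Private protocols are costly to design and deploy, so it is useful when one protocol serves many learning tasks. Smith, Thakurta and Upadhyay [18, Lemma 7 and Corollary 8] achieved this on the line. Up to an additive constant, every convex 1-Lipschitz function on an interval is an average of the functions $\theta\mapsto|\theta-y|$. A user can therefore draw one number $y$, discard her data, and join a protocol for the median. This step acts on one record at a time, so it preserves privacy and adds no interaction. In this sense the median is a *complete problem*.

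In higher dimensions, [18] applies the same step along many random lines, and the error grows quickly with the dimension. One would prefer a complete problem for the plane and beyond. It could be the Euclidean median, a regression problem, or a convex loss designed for the purpose.

**Contributions.** We show that for $p\ge2$ no convex Lipschitz problem with short records plays this role in the same dimension. This holds even if the original losses are smooth and strongly convex, and even if the server post-processes arbitrarily. For smooth losses we give matching reductions. Perhaps surprisingly, a few extra dimensions restore completeness when $p=2$ or $3$, and the complete problem is then least absolute deviation regression.

These results concern reductions. They are not sample-complexity bounds for arbitrary private protocols.

### A. Background

**Convex losses.** Let $\mathcal B^p$ be the Euclidean unit ball. Let $\mathsf{Lip}_p$ be the set of convex 1-Lipschitz functions on $\mathcal B^p$ that vanish at $0$. Let $\mathsf{Sm}_p\subset\mathsf{Lip}_p$ contain those with a 1-Lipschitz gradient. When needed, we extend $f\in\mathsf{Lip}_p$ to $\mathbb R^p$ by $x\mapsto\min_{y\in\mathcal B^p}(f(y)+|x-y|)$, which is convex and 1-Lipschitz.

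We identify a user's record with her loss. A population $\mathcal P$ is a distribution over losses, and its risk is $L_{\mathcal P}=\mathbb E_{f\sim\mathcal P}f$. An *$\alpha$-minimizer* is a point of $\mathcal B^p$ with excess risk at most $\alpha$.

**Definition 1.** *An $(\alpha,\delta)$-reduction from $\mathcal F\subseteq\mathsf{Lip}_p$ to dimension $q$ with $b\ge1$ bits consists of a set $\mathcal G\subset\mathsf{Lip}_q$ of at most $2^b$ surrogates, a randomized map $Z:\mathcal F\to\mathcal G$, and a decoder. All three may depend on public coins.*

*For every population on $\mathcal F$, the following must hold with probability at least $0.9$ over these coins. Given any function within $\delta$ of the surrogate risk $\mathbb E\,Z(f)$, uniformly on $\mathcal B^q$, the decoder returns an $\alpha$-minimizer. The* overhead *of the reduction is $\lambda=\alpha/\delta$.*

Uniform approximation is what the median protocol of [18] provides. A decoder that needs only a $3\delta$-minimizer of the surrogate risk is a special case. The overhead matters because a protocol whose error decays like $n^{-1/2}$ needs $\lambda^2$ times as many users.

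Real-valued records are also covered. If a surrogate depends in a Lipschitz way on $k$ bounded parameters, rounding them gives $b=O(k\log(k/\delta))$ at the cost of halving $\delta$.

**Conventions.** The dimensions $p,q$ are fixed, and all constants may depend on them. We take $\alpha$ and $\delta$ below a small constant. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(1/\delta)$.

### B. Summary of Results

**The cost of a reduction.** For $q\geq 2$ define
$$\mathsf B(m,\Lambda)=\max\left\{m^{q}\Lambda^{-2(q+1)/(q-1)},\ m^{q-1}\Lambda^{-2}\right\}.$$

**Theorem 2.** *Let $q\ge p\ge2$ and $\delta\le\alpha$. Put $b^*=\mathsf B(\alpha^{-p/(2q)},\,\alpha^{p/q}/\delta)$.*

1) *Every $(\alpha,\delta)$-reduction from $\mathsf{Sm}_p$ to dimension $q$ uses $\widetilde\Omega(b^*)$ bits. This holds even if it only has to handle losses with Hessians between $\frac14I$ and $I$.*
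2) *There is a constant $C$ such that, if $\lambda\ge\log^C(1/\delta)$, some $(\alpha,\delta)$-reduction from $\mathsf{Sm}_p$ to dimension $q$ uses $\widetilde O(1+b^*)$ bits.*

When $q=p$, the bound reads
$$b^*=\max\left\{\alpha^{-p/2}\lambda^{-2(p+1)/(p-1)},\ \alpha^{-(p-1)/2}\lambda^{-2}\right\}.$$

For comparison, a user can simply round her loss. By Bronshtein's theorem [4], $\mathsf{Lip}_p$ has a uniform $(\alpha/5)$-net of size $2^{O(\alpha^{-p/2})}$. This gives a reduction with overhead $5$. Theorem 2 says that for $p\ge2$ randomization saves at most logarithmic factors over rounding. For $p=1$, it lowers the length from order $\alpha^{-1/2}$ to $O(\log(1/\alpha))$.

**Complete problems.** Call a family of reductions, one for each $\alpha$, *succinct* if both $b$ and $\lambda$ are polylogarithmic in $1/\alpha$. The *least absolute deviation* (LAD) losses are
$$x\mapsto|\langle w,x\rangle-y|-|y|,\qquad |w|\le1,\ |y|\le1 .$$

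**Theorem 3.** *Let $p\geq2$.*

1) *Succinct reductions from $\mathsf{Sm}_p$ to dimension $q$ exist if and only if $p=2$ and $q\ge3$, or $p=3$ and $q\ge9$.*
2) *Succinct reductions from $\mathsf{Lip}_2$ to dimension $6$ exist.*

*In each positive case, the surrogates can be LAD losses and no public coins are needed.*

| Losses | Bits for $q=p$ and $\lambda=5$ | Least $q$ with succinct reductions |
|---|---|---|
| $\mathsf{Lip}_1$ [18] | $O(\log(1/\alpha))$ | $1$ |
| $\mathsf{Sm}_2$ | $\widetilde\Theta(\alpha^{-1})$ | $3$ |
| $\mathsf{Lip}_2$ | $\widetilde\Theta(\alpha^{-1})$ | between $3$ and $6$ |
| $\mathsf{Sm}_3$ | $\widetilde\Theta(\alpha^{-3/2})$ | $9$ |
| $\mathsf{Sm}_p$ or $\mathsf{Lip}_p$, $p\ge4$ | $\widetilde\Theta(\alpha^{-p/2})$ | none |

Figure 1. The reduction to the median and its analogues in higher dimensions.

### C. Related Work

Wang *et al.* [19] use the one-dimensional decomposition to handle generalized linear losses without interaction. Dagan and Feldman [8] prove exponential lower bounds for noninteractive protocols in high dimension. Neither paper studies complete problems in fixed dimension. The same decomposition underlies work on calibration [12] and omniprediction [10].

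The closest earlier results are qualitative. Johansen [11] and Bronshtein [5] showed that extremal convex functions are dense when $p\ge2$, which obstructs an exact decomposition into simple convex pieces. Their theorems give no bound on description length and do not address decoders. Our hard losses are also far from extremal.

The best quantitative bound we know of follows from Maurey's sampling argument [16] together with [4]. It gives $b=\widetilde\Omega(\alpha^{2-p/2}\lambda^{-2})$. This excludes succinct reductions for $p\geq5$, but it is vacuous for $p\le4$. For $q=p$ and constant overhead, it is weaker than Theorem 2 by a factor $\alpha^{2}$.

Sharper forms of Maurey's argument are known for special families, including zonoids and shallow neural networks [13, 15, 17]. In particular, Siegel and Xu [17] show that signed mixtures of ReLU units have $L^2$ entropy of order $\delta^{-2q/(q+3)}$. Theorem 4 below shows that no polynomial-size family of convex Lipschitz functions exceeds this exponent, even in the uniform norm. It also treats families of every larger size.

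Our proofs borrow several ideas. Lemma 5 adapts the polytope approximations of Dudley [9] and Bronshtein and Ivanov [6]. Lemma 6 pairs Macbeath regions with dual regions, as in Arya *et al.* [1]; see also [3]. Lemma 10 is a form of the Sobolev embedding in [14]. Lemma 11 uses the scaling of curvelets [7] and the Fourier method of discrepancy theory [2].

## II. The Entropy of Mixtures of Convex Losses

Every surrogate risk lies in the convex hull of $\mathcal G$. This section bounds the size of that hull. Let $H(\mathcal G,\delta)$ be the base-2 logarithm of the least number of uniform balls of radius $\delta$ that cover it.

**Theorem 4.** *Let $\mathcal G\subset\mathsf{Lip}_q$ have at most $2^b$ elements, with $b\geq1$. For all $\delta\le h^2\le t\le1$,*
$$H(\mathcal G,\delta)=\widetilde O\left(h^{-q}+\frac{bh^3}{\delta^2}\right), \tag{1}$$
$$H(\mathcal G,\delta)=\widetilde O\left(h^{-q}+\frac{h^2}{\delta^2}\left(bt+h\,t^{-(q-1)/2}\right)\right). \tag{2}$$

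The plan is to store a mixture's values at $O(h^{-q})$ points and to recover the interpolation error by sampling its components. Components that bend sharply cause most of the variance. We show that these sharp bends are cheap to describe.

An *$h$-stencil* is a list of points $x_0,\dots,x_q\in2\mathcal B^q$ of diameter at most $h$, with weights $w_i\ge0$ that sum to one. Its *center* is $\bar x=\sum_iw_ix_i$. The *gap* of $g$ on the stencil is $\sum_iw_ig(x_i)-g(\bar x)$. The gap is linear in $g$, and it lies in $[0,h]$ when $g$ is convex and 1-Lipschitz.

**Lemma 5.** *Let $F:\mathbb R^q\to\mathbb R$ be convex and 1-Lipschitz, and let $h\le1$. Some string of $O(h^{-q}\log(2/h))$ bits determines a set $V$ of $O(h^{-q})$ points and, for each $x\in\mathcal B^q$, an $h$-stencil with points in $V$ and center $x$ on which $F$ has gap $O(h^2)$.*

*Proof:* Let $\mathrm{prox}(y)$ minimize $F(x)+\frac12|x-y|^2$. The maps $\mathrm{prox}$ and $I-\mathrm{prox}$ are 1-Lipschitz, and $y-\mathrm{prox}(y)$ is a subgradient of $F$ at $\mathrm{prox}(y)$.

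Fix a grid triangulation of $\mathbb R^q$ into simplices of diameter $h/2$. For each vertex $y\in4\mathcal B^q$, the string records a point $P(y)$ within $h^2/4$ of $\mathrm{prox}(y)$. Extend $P$ affinely over each simplex. Then $|P(y)-y|\le2$ on $3\mathcal B^q$.

For $x\in\mathcal B^q$, the map $y\mapsto x+y-P(y)$ sends $3\mathcal B^q$ into itself, so it has a fixed point by Brouwer's theorem. Thus $x=\sum_iw_iP(y_i)$ for the vertices $y_i$ of one simplex. This is an $h$-stencil, and it can be chosen from the string alone.

Put $x_i=\mathrm{prox}(y_i)$, $s_i=y_i-x_i$ and $x'=\sum_iw_ix_i$. The subgradient inequality gives
$$\sum_iw_iF(x_i)-F(x')\le\sum_iw_i\langle s_i-s_0,\,x_i-x'\rangle\le h^2 .$$
Replacing $x_i$ by $P(y_i)$ changes the left side by at most $h^2/2$. ∎

**Lemma 6.** *For $h,t\in(0,1]$, the set $\mathsf{Lip}_q$ can be split into $\exp\big(O(h\,t^{-(q+1)/2}\log(2/t))\big)$ classes so that, on every $h$-stencil, the gaps of two functions in one class differ by at most $8t$.*

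Describing a whole function to accuracy $t$ takes order $t^{-q/2}$ bits. The lemma improves this by a factor $h/\sqrt t$, up to the logarithm. We first use it to prove the theorem.

*Proof of Theorem 4:* Let $F=\mathbb E\,g$ for a random $g\in\mathcal G$. We build a description that determines $F$ to within $O(\delta)$. Dividing $\delta$ by a constant then gives the theorem.

The description starts with the string of Lemma 5 and the values of $F$ on $V$, rounded to within $\delta$. This takes $\widetilde O(h^{-q})$ bits. Let $R_g(x)$ be the gap of $g$ on the stencil centered at $x$, so that
$$0\le R_g(x)\le h,\qquad \mathbb E R_g(x)=O(h^2).$$
Since $F$ is Lipschitz, it remains to determine $\mathbb E R_g$ to within $\delta$ on a $\delta$-net of $\mathcal B^q$.

We use the following sampling fact. Suppose a random function $I$ satisfies $|I|=O(\tau)$ and $\mathbb E|I|=O(h^2)$ pointwise, where $\tau\ge h^2$. Its variance is then $O(\tau h^2)$. Since $\delta\le h^2$, Bernstein's inequality and a union bound show that some $\widetilde O(\tau h^2/\delta^2)$ samples of $I$ have an average within $\delta/\log(1/\delta)$ of $\mathbb EI$ on the net.

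For (1), apply this to $I=R_g$ with $\tau=h$. Each sample costs $O(b)$ bits.

For (2), let $t_j=2^jt$, and let $J$ be the last index with $t_J\le1$. For $0\le j\le J$, let $R^j_g(x)$ be the infimum of $R_{g'}(x)$ over the class of $g$ in Lemma 6 with parameters $(h,t_j)$. Set $R_g^{-1}=R_g$ and $R_g^{J+1}=0$. For $0\le j\le J+1$ we have
$$\max\{0,R_g-8t_j\}\le R^j_g\le R_g .$$
So the increments $I^j_g=R_g^{j-1}-R^j_g$ sum to $R_g$ and satisfy $|I_g^j|\le\min\{8t_j,R_g\}$.

Apply the sampling fact to each increment, with $\tau=t_j$. A sample of $I_g^0$ costs $O(b)$ bits. For $j\ge1$, a sample of $I^j_g$ is determined by at most two class labels, so it costs $\widetilde O(h\,t_j^{-(q+1)/2})$ bits. Summing over the $O(\log(1/\delta))$ increments gives (2). ∎

*Proof of Lemma 6:* Fix $g$ and put $G(x)=g(x)+|x|^2$. Define
$$\Delta_uG(x)=G(x+u)+G(x-u)-2G(x),\qquad U_x=\{u:\Delta_uG(x)\le t\}.$$
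The function $u\mapsto\Delta_uG(x)$ is convex and even, and it vanishes at $0$. It lies between $2|u|^2$ and $2|u|+2|u|^2$. So $U_x$ is a symmetric convex body with $\frac t4\mathcal B^q\subseteq U_x\subseteq\mathcal B^q$. On $x+U_x$, each of $g$ and $G$ exceeds a supporting affine function at $x$ by an amount in $[0,t]$.

Call $x\in2\mathcal B^q$ *sharp* if $U_x$ does not contain $h\mathcal B^q$. We will cover the sharp points by a few regions on which $g$ is nearly affine.

**Claim 7.** *If $z\in x+\frac12U_x$, then $\frac14U_x\subseteq U_z\subseteq2U_x$.*

*Proof:* Subtract a supporting affine function, so that $G\ge0=G(x)$. If $v\in\frac12U_x$, then $G(z\pm v)\le t$. Hence $\Delta_vG(z)\le2t$ and $v/2\in U_z$.

Now let $v\in U_z$ and write $z=x+u/2$ with $u\in U_x$. We have $x\pm\frac23v=\frac23(z\pm v)+\frac13(x-u)$ and $2G(z)\le G(x+u)$. Therefore
$$\Delta_{2v/3}G(x)\le\tfrac23\big(t+2G(z)+G(x-u)\big)\le\tfrac43t,$$
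which gives $v/2\in U_x$. ∎

Let $\eta=1/(36q)$. Take sharp points $x_1,\dots,x_N$ for which the sets $x_i+\eta U_i$ are disjoint, where $U_i=U_{x_i}$.

**Claim 8.** *$\sum_i\mathrm{vol}(U_i)=O(h^2/t)$ and $\sum_i1/\mathrm{vol}(U_i)=O(t^{-q})$.*

*Proof:* Let $z\in x_i+\eta U_i$. By Claim 7, $U_z$ does not contain $2h\mathcal B^q$. So, with $s=2\sqrt q\,h$, some coordinate direction $e$ has $\Delta_{se}G(z)>t$.

A convex function $\phi$ on the line satisfies $\int_a^{a'}\Delta_s\phi\le s^2(\phi'(a'+s)-\phi'(a-s))$. Hence the integral of $\Delta_{se}G$ over $[-3,3]^q$ is $O(h^2)$. By Markov's inequality, such points $z$ have total volume $O(h^2/t)$. This proves the first bound.

For the second bound, let $C_0=2+2\sqrt q$. For a slope $y$, let $S(y)$ be the set where $G-\langle y,\cdot\rangle$ is within $C_0t$ of its minimum. We construct sets of slopes $Y_i$, all inside a ball of radius $O(1)$, such that $\mathrm{vol}(Y_i)=\Omega(t^q/\mathrm{vol}(U_i))$ and
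$$x_i+U_i\subseteq S(y)\subseteq x_i+O(1)\,U_i\qquad\text{for all }y\in Y_i. \tag{3}$$
Given (3), each $y$ lies in $O(1)$ of the sets $Y_i$, because the corresponding disjoint sets $x_i+\eta U_i$ each fill a constant fraction of $S(y)$. Thus $\sum_i\mathrm{vol}(Y_i)=O(1)$, which is the second bound.

To construct $Y_i$, use John's theorem to find a linear map $M$ with $\mathcal B^q\subseteq M^{-1}U_i\subseteq\sqrt q\,\mathcal B^q$. Take $s_i\in\partial G(x_i)$ and put
$$\Phi(u)=\frac{G(x_i+Mu)-G(x_i)-\langle s_i,Mu\rangle}{t},\qquad D=\{y':\Phi\ge\langle y',\cdot\rangle-1\}.$$
The convex set $D$ contains $0$, since $\Phi\geq0$. It lies in $2\mathcal B^q$, since $\Phi\le1$ on $\mathcal B^q$.

Let $e$ be a unit vector. Since $2\sqrt q\,e\notin M^{-1}U_i$, we may replace $e$ by $-e$ if needed and find $0<a\le2\sqrt q$ with $\Phi(ae)=\frac12$. Let $v\in\partial\Phi(ae)$ and $\kappa=\langle v,ae\rangle\ge\frac12$. Then
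$$\Phi\ge\frac{\Phi}{2\kappa}\ge\left\langle\frac v{2\kappa},\cdot\right\rangle-\frac12 .$$
So $v/(2\kappa)\in D$, and its inner product with $e$ is $1/(2a)$. Hence $D$ has width at least $1/(4\sqrt q)$ in every direction. By John's theorem it contains a ball of radius $2c$, where $c>0$ depends only on $q$.

Let $Y'$ be the concentric ball of radius $c$. For $y'\in Y'$, the function $\Phi(u)-\langle y',u\rangle$ is at least $c|u|-1$ everywhere. It vanishes at $0$ and is at most $1+2\sqrt q$ on $M^{-1}U_i$. Therefore $Y_i=s_i+tM^{-\mathsf T}Y'$ satisfies (3), and it has the stated volume.

Finally, every $y\in Y_i$ satisfies $\langle y,e\rangle\le G(x_i+e)-G(x_i)+t=O(1)$ for all unit vectors $e$. ∎

By Cauchy–Schwarz, Claim 8 gives $N=O(h\,t^{-(q+1)/2})$. We may therefore take the family to be maximal. If $z$ is sharp, then $z+\eta U_z$ meets some $x_i+\eta U_i$. Applying Claim 7 twice at a common point gives $U_z\subseteq8U_i$. Hence $z\in x_i+9\eta U_i=x_i+U_i/(4q)$.

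Next we discretize. Choose $u_1,\dots,u_q\in U_i$ with the largest absolute determinant. By Cramer's rule, the convex hull of the $\pm u_j$ contains $U_i/q$. Round the points $x_i\pm u_j/2$ to a fixed grid, moving each by at most $t/(16q)$. The displacements lie in $U_i/(4q)$. Comparing support functions, the convex hull $E_i$ of the rounded points satisfies
$$x_i+U_i/(4q)\subseteq E_i\subseteq x_i+U_i .$$
Round a supporting affine function of $g$ at $x_i$ to get $a_i$ with $|g-a_i|\le2t$ on $E_i$. The label of $g$ is the list of pairs $(E_i,a_i)$. Each pair takes $O(\log(2/t))$ bits.

Suppose $g$ and $g'$ share a label, and fix an $h$-stencil. If both gaps are at most $t$, we are done. Otherwise, say $g$ has gap greater than $t$. Then the center and all points of the stencil are sharp for $g$. Indeed, if one of them, $z$, were not, the stencil would lie in $z+U_z$ and the gap would be at most $t$. So each of these points lies in some $E_i$, where $|g-g'|\le4t$. The gaps therefore differ by at most $8t$. ∎

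## III. Lower Bound for Reductions

The idea is to hide $\Omega(\alpha^{-p/2})$ bits in one loss, so that a second loss can select any one of them. The mean surrogate of the first loss must then retain most of the bits.

*Proof of Theorem 2(1):* Fix a smooth function $\phi$ supported in $\mathcal B^p$, with $\|\nabla^2\phi\|\le\frac14$ and $\nabla\phi(0)=ce_1$ for some $c>0$. Let $r=3\sqrt\alpha/c$. Choose $K=\Omega(\alpha^{-p/2})$ sites $v\in\frac12\mathcal B^p$ at mutual distances greater than $2r$. For $\sigma\in\{\pm1\}^K$ put
$$f_\sigma(\theta)=\tfrac14|\theta|^2+r^2\sum_v\sigma_v\,\phi\!\left(\frac{\theta-v}r\right),\qquad \ell_v(\theta)=\tfrac14|\theta|^2-\langle v,\theta\rangle .$$
After subtracting their values at $0$, these losses lie in $\mathsf{Sm}_p$. Their Hessians are between $\frac14I$ and $I$.

Consider the population that is uniform on $\{f_\sigma,\ell_v\}$. Its risk $L$ has $\nabla L(v)=\sigma_vcr\,e_1/2$. By smoothness,
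$$\min L\le L(v)-c^2r^2/8<L(v)-\alpha .$$
By convexity, every $\alpha$-minimizer $\theta$ therefore has $\sigma_v(\theta-v)_1<0$, and so it reveals $\sigma_v$.

Fix public coins for which the reduction is correct on at least $90\%$ of the pairs $(\sigma,v)$. For at least half of the strings $\sigma$, it is correct on at least $80\%$ of the sites.

Take a smallest $\delta$-cover of the convex hull of $\mathcal G$. Each center $F$ defines a string of $K$ signs, obtained by running the decoder on $\frac12(F+\mathbb EZ(\ell_v))$ for every $v$. If $F$ is within $\delta$ of $\mathbb EZ(f_\sigma)$ for one of the strings $\sigma$ above, the result is within Hamming distance $K/5$ of $\sigma$. A Hamming ball of this radius has at most $2^{3K/4}$ points. Hence
$$H(\mathcal G,\delta)\ge K/4-1. \tag{4}$$

Let $m=\alpha^{-p/(2q)}$ and $\Lambda=m^{-2}/\delta\ge1$, so that $K=\Omega(m^q)$. Put $h=\log^{C'}(1/\delta)/m$. Choose $C'$ so that the terms $\widetilde O(h^{-q})$ in Theorem 4 are at most $K/8$. If $h>1$, then $b^*\le m^q=\widetilde O(1)$ and there is nothing to prove. Otherwise $\delta\le h^2\le1$, and (1) and (4) give
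$$b=\widetilde\Omega(m^{q+3}\delta^2)=\widetilde\Omega(m^{q-1}\Lambda^{-2}).$$

For the other term, we may assume $b\le h^{-q}$. Then $t=(h/b)^{2/(q+1)}$ lies in $[h^2,1]$ and satisfies $bt=h\,t^{-(q-1)/2}$. Now (2) and (4) give
$$m^q=\widetilde O\left(\Lambda^2m^q\,(b/m^q)^{(q-1)/(q+1)}\right).$$
That is, $b=\widetilde\Omega(m^q\Lambda^{-2(q+1)/(q-1)})$. ∎

**Remark 1.** *In particular, if averages of members of $\mathcal G\subset\mathsf{Lip}_p$ approximate every loss in $\mathsf{Sm}_p$ to within $\alpha$, and $p\ge2$, then $\log|\mathcal G|=\widetilde\Omega(\alpha^{-p/2})$. Such a family gives a $(5\alpha,\alpha)$-reduction.*

## IV. Reductions That Meet the Bound

Both of our reductions turn a loss into coefficients at several scales. Each scale is then written into its own part of the surrogate domain.

### A. Multiscale Coefficients

**Lemma 9.** *For $\mathcal F=\mathsf{Sm}_p$ or $\mathcal F=\mathsf{Lip}_2$, there are maps $c^{(j)}:\mathcal F\to\mathbb R^{O(2^{jp})}$, for $0\le j\le J=O(\log(1/\alpha))$, and a constant $c_0>0$ with the following properties.*

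1) *Estimates of all the means $\mathbb E\,c^{(j)}(f)$, with entrywise error at most $c_0\alpha/J$, determine an $\alpha$-minimizer.*
2) *For $\mathsf{Sm}_p$, the entries of $c^{(j)}(f)$ are $O(4^{-j})$.*
3) *For $\mathsf{Lip}_2$, the Euclidean norm of $c^{(j)}(f)$ is $O(2^{-j/2})$.*

*Proof:* For $\mathsf{Sm}_p$, take $2^{-j}$-nets $N_j$ of $\mathcal B^p$, with $N_0=\{0\}$. Give each $z\in N_j$ a parent $z'\in N_{j-1}$ within distance $2^{1-j}$. Let $T_z$ be the tangent affine function of $f$ at $z$. Level $0$ records $\nabla f(0)$. Level $j\geq1$ records $(T_z-T_{z'})(z)$ and $2^{-j}\nabla(T_z-T_{z'})$ for each $z\in N_j$. Smoothness gives (2).

Given $\theta$, take a nearest point of $N_J$ and follow its ancestors. The ancestor at level $j$ is within $2^{1-j}$ of $\theta$. Telescoping expresses $f(\theta)$, up to $4^{-J}$, as a fixed linear combination of $O(J)$ coefficients with bounded weights.

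For $\mathsf{Lip}_2$, triangulate the grid of spacing $2^{-j}$ on $[-1,1]^2$ using parallel diagonals. These triangulations are nested. Level $0$ records $f$ at the nine coarsest vertices. Each new vertex $z$ of level $j$ is the midpoint of an old edge $[z-e,z+e]$, and we record $-\frac12\Delta_ef(z)$.

The second differences are nonnegative and $O(2^{-j})$. Along each of the $O(2^j)$ grid lines, telescoping bounds their sum by $O(2^{-j})$. So their total is $O(1)$ and their sum of squares is $O(2^{-j})$, which is (3). The level-$J$ interpolant is within $O(2^{-J})$ of $f$. Its value at any point is again a combination of $O(J)$ coefficients with bounded weights.

In both cases the estimates approximate $L_{\mathcal P}$ uniformly to within $\alpha/3$, for suitable $J$ and $c_0$. This gives (1). ∎

**Layout.** Let $X_m=\{0,\frac1m,\dots,\frac{m-1}m\}^q$. Choose integers $m_j=\Theta(2^{jp/q})$ large enough to index the entries of $c^{(j)}$ by $X_{m_j}$, padding with zeros. Put $R=q+4\sqrt q$. Choose $J+1$ disjoint balls $o_j+rR\,\mathcal B^q$ inside $\mathcal B^q\cap\{x_1\ge\frac12\}$, with $r=\Theta(1/J)$. The entry of level $j$ with index $x$ is stored at the point $o_j+rx$.

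### B. Reduction to Least Absolute Deviations

For a smooth compactly supported function $u$, let $\|u\|_*^2=\int|\hat u(\xi)|^2|\xi|^{q+3}\,d\xi$.

**Lemma 10.** *If $u$ vanishes near $0$, then on $\mathcal B^q$ it is an integral of LAD losses against a signed measure of total variation $O(\|u\|_*)$.*

*Proof:* Fourier inversion in polar coordinates gives $u(x)=\mathbb E_w\,\varphi_w(\langle w,x\rangle)$. Here $w$ is uniform on the sphere and, for a constant $C_q$,
$$\varphi_w(s)=C_q\int_{\mathbb R}\hat u(\tau w)|\tau|^{q-1}e^{i\tau s}\,d\tau .$$
By Plancherel's theorem, $\mathbb E_w\|\varphi_w''\|_2^2=O(\|u\|_*^2)$.

On $[-1,1]$, the function $\varphi_w(s)$ differs from $\frac12\int_{-1}^1\varphi_w''(y)(|s-y|-|y|)\,dy$ by an affine function. By Cauchy–Schwarz, this represents $u$, up to an affine remainder, with total variation $O(\|u\|_*)$.

Since $u$ vanishes near $0$, the remainder is linear, and its slope is at most that total variation. Finally, $\langle w,x\rangle$ is itself the LAD loss with $y=-1$. ∎

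*Proof of Theorem 3:* For necessity in (1), we may pad the surrogate domain so that $q\ge p$, and decrease $\delta$ so that $\delta\le\alpha$. The second term of Theorem 2(1) gives
$$b\lambda^2=\widetilde\Omega\left(\alpha^{2-p(q+3)/(2q)}\right).$$
So succinct reductions require $p(q+3)\le4q$. For $p\ge2$, this is the stated condition.

For sufficiency, fix a smooth function $\chi$ supported in $\frac13\mathcal B^q$ with $\chi(0)=1$. A user with loss $f$ forms
$$u_f(x')=\sum_j\sum_{x\in X_{m_j}}c^{(j)}_x(f)\,\chi\!\left(\frac{m_j}{r}(x'-o_j-rx)\right).$$
The bumps have disjoint supports. So, for each fixed integer $s\geq0$, the derivatives of order $s$ of the level-$j$ part have squared $L^2$ norm $O((m_j/r)^{2s-q}|c^{(j)}|^2)$. Hölder's inequality on the Fourier side extends this to $s=(q+3)/2$. Hence
$$\|u_f\|_*=\widetilde O\Big(\sum_jm_j^{3/2}\,|c^{(j)}(f)|\Big).$$

For $\mathsf{Sm}_p$, the $j$-th term is $O(2^{j(3p/(2q)+p/2-2)})$, which is $O(1)$ when $p(q+3)\le4q$. For $\mathsf{Lip}_2$ and $q=6$, it is $O(2^{j/2}2^{-j/2})=O(1)$. Lemma 10 therefore represents $u_f$ by a measure $\mu_f$ whose total variation is at most a known number $W=\widetilde O(1)$.

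The user draws $(w,y)$ from $|\mu_f|/W$ and takes the zero loss with the remaining probability. If the draw comes from the negative part of $\mu_f$, she replaces $w$ by $-w$. The surrogate risk $F$ then satisfies
$$W\big(F(x)-F(-x)\big)=\mathbb E\,u_f(x)-\mathbb E\,u_f(-x).$$
At a storage point the last term vanishes, and the right side is the desired mean coefficient.

Rounding $(w,y)$ to $O(\log(1/\delta))$ bits changes $F$ by at most $\delta$. The decoder thus learns every mean coefficient to within $4W\delta$. By Lemma 9, a polylogarithmic overhead suffices. ∎

### C. The Full Tradeoff

Longer surrogates can carry many coefficients at once. The next lemma provides them, and is proved in Appendix A.

**Lemma 11.** *Let $q\ge2$. Let the integer $m\ge1$ and the real number $\Lambda\ge1$ be at most polynomial in $1/\delta$. There are a number $\gamma=\widetilde\Omega(m^{-2}\Lambda^{-1})$, a function $g_0$, and a randomized map from vectors $z\in[-1,1]^{X_m}$ to convex 1-Lipschitz functions $g$ on $\mathbb R^q$ such that:*

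1) *$\mathbb E\,g=g_0+\gamma u_z$, where $u_z$ vanishes outside $R\,\mathcal B^q$.*
2) *Either $u_z=z$ on $X_m$, or $u_z=0$. If $z$ is a fixed vector with its entries multiplied by independent uniform signs, the first case holds with probability at least $1-\delta^2$.*
3) *Every output is within $\delta$, on $\delta^{-1}\mathcal B^q$, of a member of a fixed set of $2^{\widetilde O(1+\mathsf B(m,\Lambda))}$ convex 1-Lipschitz functions.*

> **Input.** Each user holds a loss $f\in\mathsf{Sm}_p$. The public coins give a uniform sign for every coefficient. Put $\lambda'=\lambda/\log^C(1/\delta)$ and $\Lambda_j=\lambda'4^{j(1-p/q)}$. Let $C_14^{-j}$ bound the entries of $c^{(j)}$.
>
> **User side computation.**
> 1) Pick a level $j\in\{0,\dots,J\}$ uniformly.
> 2) Multiply the entries of $4^jc^{(j)}(f)/C_1$ by the public signs.
> 3) Apply Lemma 11 to the result with parameters $(m_j,\Lambda_j)$, and round the output to get $g$.
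> 4) Adopt the surrogate $x\mapsto r\,g((x-o_j)/r)-r\,g(-o_j/r)$.
>
> **Server side computation.** Read the approximate surrogate risk at each storage point of each level $j$. Subtract the known contribution of the functions $g_0$ from all levels. Multiply by the public sign and by $C_14^{-j}(J+1)/(r\gamma_j)$, where $\gamma_j$ is the number from Lemma 11.
>
> **Output.** The point that Lemma 9 computes from these estimates.

Figure 2. A reduction for smooth losses.

*Proof of Theorem 2(2):* We analyze Figure 2. Note that $\Lambda_j\ge1$, since $\lambda'\geq1$ and $q\geq p$.

Fix a population. By Markov's inequality, with probability at least $0.9$ over the signs, the first case of Lemma 11(2) holds at all levels for all but an $O(J\delta^2)$ fraction of the losses. Different levels do not interfere, because their balls are disjoint and avoid the origin. Rounding changes the surrogate risk by $O(\delta)$. So each mean coefficient of level $j$ is recovered with error
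$$\widetilde O(4^{-j}m_j^2\Lambda_j\delta)+O(J\delta^2)=\widetilde O(\lambda'\delta).$$
For large enough $C$ this is at most $c_0\alpha/J$, as Lemma 9 requires.

The number of bits is $\widetilde O(1+\max_j\mathsf B(m_j,\Lambda_j))$. Up to constants, each of the two terms of $\mathsf B(m_j,\Lambda_j)$ is a geometric sequence in $j$. It therefore suffices to check the two ends. At $j=0$ both terms are $O(1)$. For $\mathsf{Sm}_p$ we may take $4^J=\Theta(1/\alpha)$, and then at $j=J$ both are $\widetilde O(b^*)$. ∎

## V. Conclusions

The reduction of [18] keeps the dimension, keeps the accuracy, and has short records. Only on the line can a reduction to a convex Lipschitz problem do all three.

**On the negative side**, for every fixed $p\geq2$:

(*i*) Keeping the dimension and the accuracy costs $\widetilde\Omega(\alpha^{-p/2})$ bits per record.

(*ii*) Keeping the dimension with records of polylogarithmic length forces an overhead of $\widetilde\Omega(\alpha^{-(p-1)/4})$.

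**On the positive side**:

(*iii*) For smooth losses, both bounds and the tradeoff between them are attained up to logarithmic factors.

(*iv*) Giving up the dimension works for smooth losses when $p\le3$, and for all convex Lipschitz losses in the plane.

The picture for nonsmooth losses is incomplete. The least surrogate dimension for $\mathsf{Lip}_2$ lies between $3$ and $6$, and we do not know whether $\mathsf{Lip}_3$ has succinct reductions to any fixed dimension.

## Appendix A. Proof of Lemma 11

A Lipschitz convex function can afford curvature $k^2$ across a slab of width $k^{-2}$. We hide thin bumps in such a slab, and average over its position and direction.

**Parameters.** If $\Lambda^2\le m^{(q-1)/2}$, let $k=\Lambda^{2/(q-1)}$ and $S=1$. Otherwise let $k=\sqrt m$, and let $S$ be the largest power of two not exceeding $\Lambda^2m^{-(q-1)/2}$. In both cases,
$$1\le k^2\le m,\qquad k^{q-1}S\le\Lambda^2,\qquad \frac{m^q}{k^{q+1}S}=O(\mathsf B(m,\Lambda)). \tag{5}$$

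Fix a smooth $\psi\ge0$ with integral one, supported in the ball of radius $1/(\pi\sqrt{2q})$. Then $|\hat\psi(\zeta)|\ge\frac12$ for $|\zeta|\le\pi\sqrt{2q}$. Let $A=\mathrm{diag}(m,m/k,\dots,m/k)$. For an orthogonal matrix $Q$ and $y\in\mathbb R^q$, put
$$\psi_{Q,y}(x)=\psi(AQx-y).$$

**Interpolation.** For uniformly random $Q$, define a matrix indexed by $X_m$:
$$\Gamma_{xx'}=\mathbb E_Q\int\psi_{Q,y}(x)\,\psi_{Q,y}(x')\,dy .$$
For a vector $a$, write $\hat a(\xi)=\sum_xa_xe^{-i\langle\xi,x\rangle}$. Plancherel's theorem gives
$$a^{\mathsf T}\Gamma a=\frac1{(2\pi)^q\det A}\int\mathbb E_Q|\hat\psi(A^{-1}Q\xi)|^2\,|\hat a(\xi)|^2\,d\xi .$$

Let $\xi\in[-\pi m,\pi m]^q$. With probability $\Omega(k^{1-q})$, the vector $Q\xi$ is within angle $1/k$ of $e_1$, and then $|A^{-1}Q\xi|\le\pi\sqrt{2q}$. The integral of $|\hat a|^2$ over this cube is $(2\pi m)^q|a|^2$, and $\det A=m^qk^{1-q}$. Hence $\Gamma\succeq\Omega(1)\,I$.

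Put $s(Q,y)=\langle\Gamma^{-1}z,\ \psi_{Q,y}|_{X_m}\rangle$ and
$$u_z=\mathbb E_Q\int s(Q,y)\,\psi_{Q,y}\,dy .$$
By the definition of $\Gamma$, we have $u_z=z$ on $X_m$.

The support of $\psi_{Q,y}$ contains $O(k^{q-1})$ grid points. So $s(Q,y)$ is the inner product of $z$ with a vector of norm $O(k^{(q-1)/2})$. The function $s$ is $\mathrm{poly}(m)$-Lipschitz and vanishes unless $|y|=O(m)$. For randomly signed $z$, Hoeffding's inequality and a union bound over a net give, with probability at least $1-\delta^2$,
$$\sup|s|\le\bar s,\qquad\text{for a fixed }\bar s=\widetilde O(k^{(q-1)/2}).$$
If this bound fails, replace $s$, and hence $u_z$, by $0$. This proves (2).

**The random function.** Let $Y$ be the set of $n\in\mathbb Z^q$ with $|n_i|\le(\sqrt q+2)A_{ii}$ for all $i$. For $y_0\in[0,1)^q$, we have $s(Q,y_0+n)=0$ when $n\notin Y$. The bumps $\psi_{Q,y_0+n}$ with $n\in Y$ have disjoint supports, all inside $R\,\mathcal B^q$.

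Split $Y$ into $\lceil k^2\rceil$ parts, each using $O(m/k^2)$ consecutive values of $n_1$. Draw $Q$, $y_0$ and a part $Y'$ uniformly and independently. Then $|Y'|=O(m^q/k^{q+1})$. The bumps of $Y'$ lie in a slab $|(Qx)_1-\beta|=O(k^{-2})$, where $\beta$ depends only on the part.

We next draw signs $\epsilon_n$, for $n\in Y'$, with means $s(Q,y_0+n)/(\bar s\sqrt S)$. Split $Y'$ into groups of size $S$, padding the last group with zeros. Expand a vector $a\in[-1,1]^S$ in the rows of an $S\times S$ Hadamard matrix. Its coefficients have Euclidean norm at most $1$, and so their absolute values sum to at most $\sqrt S$. Thus $a/\sqrt S$ is an average of signed rows. Drawing one signed row per group gives the required means.

With $\omega(\tau)=\sqrt{1+\tau^2}$ and a small constant $c_2>0$, the output is $g=\frac13\big(P+c_2(k/m)^2\,w\big)$, where
$$P(x)=k^{-2}\omega\big(k^2((Qx)_1-\beta)\big)+\omega(|x|),\qquad w=\sum_{n\in Y'}\epsilon_n\psi_{Q,y_0+n}.$$

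The function $P$ is convex and 2-Lipschitz. On the support of $w$,
$$\nabla^2P\succeq\Omega(1)\,(k/m)^2Q^{\mathsf T}A^2Q,\qquad \pm\nabla^2w\preceq O(1)\,Q^{\mathsf T}A^2Q,\qquad|\nabla w|=O(m).$$
Since $k^2\le m$, the function $g$ is convex and 1-Lipschitz when $c_2$ is small enough.

The law of $P$ does not depend on $z$. Averaging gives (1), with $g_0=\frac13\mathbb EP$ and, by (5),
$$\gamma=\frac{c_2k^2}{3m^2\lceil k^2\rceil\,\bar s\sqrt S}=\widetilde\Omega(m^{-2}\Lambda^{-1}).$$

**Length.** The signs take $\lceil|Y'|/S\rceil\log_2(2S)$ bits, which is $\widetilde O(1+\mathsf B(m,\Lambda))$ by (5). Naming the part takes $O(\log(2m))$ bits.

On $\delta^{-1}\mathcal B^q$, the output is $\mathrm{poly}(1/\delta)$-Lipschitz in $(Q,y_0)$. Moving this pair to a fixed net of orthogonal matrices and offsets, of size $\mathrm{poly}(1/\delta)$, changes $g$ by at most $\delta$. The rounded function has the same form, so it is still convex and 1-Lipschitz. This proves (3). ∎
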